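\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Om}{\Omega}
\newcommand{\B}{\mathcal{B}}
\DeclareMathOperator*{\Minimize}{Minimize}
\DeclareMathOperator{\supp}{supp}

\newtheorem{teo}{Theorem}[section]
\newtheorem{lem}[teo]{Lemma}
\newtheorem{prop}[teo]{Proposition}

\theoremstyle{definition}
\newtheorem{defi}[teo]{Definition}
\newtheorem{assump}{Assumption}

\theoremstyle{remark}
\newtheorem{rem}[teo]{Remark}

\begin{document}

\title{A Short Proof of B-Stationarity for the Telescopic Method,\\
without Lipschitz Constants}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the Telescopic Method of Birgin and Mart\'{\i}nez, which minimizes a smooth
function on a box when each of several groups of variables has a cap on its number of
non-null entries. The main theorem about this method says that all its limit points are
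B-stationary. The known proof derives, from a Lipschitz constant of the gradient, a uniform
bound on the gain produced by an entering variable, and weighs it against the loss caused by
the leaving one. We give a shorter proof that estimates neither quantity. The acceptance
test of the method is applied at the limit point itself. If a variable outside the current
face violated stationarity, two strict inequalities would hold there. They would also hold
at some iteration, and would take the method below its own limit value. The proof is
self-contained and extends the theorem to all continuously differentiable objective
functions.
\end{abstract}

\section{Introduction} \label{intro}

We are concerned with the problem
\begin{equation} \label{pcc}
\Minimize f(x) \mbox{ subject to } a \leq x \leq b \mbox{ and }
\#(\supp(x) \cap G_\nu) \leq p_\nu, \quad \nu = 1, \ldots, N.
\end{equation}
Here the \emph{blocks} $G_1, \ldots, G_N$ form a partition of $\{1, \ldots, n\}$, the
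integers $p_\nu$ satisfy $1 \leq p_\nu \leq \#G_\nu$, and the bounds may be infinite. These
\emph{partitioned cardinality constraints} include the usual sparsity constraint (one block)
and complementarity constraints (blocks of two non-negative variables with $p_\nu = 1$).

The feasible set of~(\ref{pcc}) is covered by finitely many boxes, called faces. The
Telescopic Method of Birgin and Mart\'{\i}nez \cite{bm} moves inside a face with a
bound-constrained solver. It changes face by means of \emph{swaps}, in which one variable is
set to zero and another one is released through a backtracking search. The main result of
\cite{bm}, Theorem~6.4, states that the iterates have limit points and that all of them are
B-stationary.

\paragraph{Contributions.}
(i)~We give a simpler proof of this result (Theorem~\ref{teoconv}). Its only lemma says that
the backtracking search terminates, and follows from the definition of the derivative.
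(ii)~The proof covers all the parameter values and variants allowed in \cite{bm}, and it
does not use the hypothesis, made there, that $\nabla f$ is Lipschitz continuous on the box.
(iii)~As a complement, we show that the ``small steps'' hypothesis on the bound-constrained
solver cannot be removed as well (Proposition~\ref{sharp}).

\paragraph{Comparison with the known proof.}
As far as we know, the only earlier proof is the one in \cite{bm}, which is summarized in
\cite[Lemma~4.1]{bmal}. Its central part deals with the variables outside the current face.
The Lipschitz constant gives a quadratic upper model of $f$, and the model gives an upper
bound on the final backtracking parameter. A case analysis then gives a lower bound on the
step, and hence a decrease of at least $\theta g^2$, where $g$ is the projected derivative
of the entering variable and $\theta$ is an explicit constant \cite[Lemma~3.1]{bm}.
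Finally, tolerances are chosen in terms of $\theta$ so that this decrease outweighs the
effect of the leaving variable, and $f$ is shown to drop by a fixed amount infinitely often.

None of these steps appears below. We choose one backtracking parameter that works at the
limit point and carry it, by continuity, to one iteration. The bound $\theta g^2$ is in fact
false under our hypotheses (Remark~\ref{notheta}). Two elements of \cite{bm} are kept, with
their proofs: the visits to a fixed face are regarded as one run of the solver, and the
leaving variable is one that vanishes at the limit point. The description of B-stationarity
by single variables is also due to \cite{bm}. We verify it directly, without decomposing the
tangent cone into the cones of the faces.

\paragraph{Related work on swaps and backtracking.}
Swaps and coordinatewise optimality conditions for one sparsity constraint were studied by
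Beck and Eldar \cite{be13}. Lapucci, Levato, Rinaldi and Sciandrone \cite{llrs23} explore
larger neighborhoods of the support. They compare trial values with the limit value of $f$,
as we do, but rely on a decrease estimate that comes from a Lipschitz constant.

The principle behind our argument is classical: a monotone method cannot accumulate at a
point near which it always falls below the value of $f$ at that point. It underlies the
convergence theories of Zangwill \cite{zangwill} and Polak \cite{polak}. Backtracking
without Lipschitz constants is not new either; see Kanzow and Mehlitz \cite{km22} for
proximal gradient methods. The closest work in technique is that of Olikier and Waldspurger
\cite{ow}, who prove that projected gradient descent on a closed set accumulates at
B-stationary points by bounding the number of backtracking trials near any other point.
Their algorithm projects onto the whole feasible set, which may be a discontinuous
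operation, and their analysis uses explicit estimates. In a swap the projection is onto an
interval, so that continuity is enough. No result of the works cited here is used in our
proofs.

\medskip
Sections~\ref{probl}--\ref{algo} recall the stationarity condition, the backtracking search,
the hypotheses on the solver and the method. Section~\ref{conv} contains the proof of the
theorem, and Section~\ref{concl} some final comments.

\paragraph{Notation.}
We write $\supp(x) = \{j \mid x_j \neq 0\}$, $\partial_j f = \partial f/\partial x_j$, $e^j$
for the $j$-th coordinate vector, $\#S$ for the cardinality of $S$, and $P_j$ for the
projection of $\R$ onto $[a_j, b_j] = \{s \in \R \mid a_j \leq s \leq b_j\}$.

\section{The problem and its stationary points} \label{probl}

In this section we list the hypotheses on the problem and check that the two notions of
stationarity that appear in the theorem agree. Let
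$\B = \{x \in \R^n \mid a \leq x \leq b\}$, let $\Om$ be the feasible set of~(\ref{pcc}),
and let $x^0 \in \Om$ be the starting point of the method.

\begin{assump} \label{abox}
If $j \in G_\nu$ and $p_\nu < \#G_\nu$, then $a_j \leq 0 \leq b_j$.
\end{assump}

\begin{assump} \label{asmooth}
$f$ is of class $C^1$ in an open neighborhood of $\B$.
\end{assump}

\begin{assump} \label{alevel}
The points $x \in \Om$ with $f(x) \leq f(x^0)$ form a bounded set.
\end{assump}

These conditions are implied by the first three assumptions of \cite{bm}.

\paragraph{Faces.}
A set $I \subseteq \{1, \ldots, n\}$ with $\#(I \cap G_\nu) = p_\nu$ for all $\nu$ is called
a \emph{face index}. Its \emph{face} is the closed set
$F_I = \{x \in \B \mid \supp(x) \subseteq I\} \subseteq \Om$.

\paragraph{Projected derivatives.}
For $x \in \B$, let $g_j(x) = P_j(x_j - \partial_j f(x)) - x_j$. This function is continuous
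and, by the variational characterization of the projection,
\begin{equation} \label{vi}
g_j(x) = 0 \quad \Longleftrightarrow \quad
\partial_j f(x)\,(s - x_j) \geq 0 \mbox{ for all } s \in [a_j, b_j].
\end{equation}

\begin{defi} \label{defstat}
Let $x \in \Om$. An index $j \in G_\nu$ is \emph{movable} at $x$ if $x_j \neq 0$ or
$\#(\supp(x) \cap G_\nu) < p_\nu$. The point $x$ is \emph{stationary} if $g_j(x) = 0$ for
every movable $j$.
\end{defi}

This is Definition~2.1 of \cite{bm}, written with single indices.

\paragraph{B-stationarity.}
The \emph{tangent vectors} to $\Om$ at $x \in \Om$ are the limits of quotients
$(y^r - x)/\tau_r$ with $y^r \in \Om$ and $\tau_r \downarrow 0$. The point $x$ is
\emph{B-stationary} if $\nabla f(x)^T d \geq 0$ for each tangent vector $d$.

\begin{prop} \label{bstat}
The stationary points and the B-stationary points of~(\ref{pcc}) are the same.
\end{prop}

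\begin{proof}
Let $x$ be stationary. Every $y \in \Om$ close to $x$ has $\supp(y) \supseteq \supp(x)$, and
so it differs from $x$ only at movable indices. Adding the inequalities~(\ref{vi}) over
these indices gives $\nabla f(x)^T (y - x) \geq 0$. Hence $x$ is B-stationary. Conversely,
let $x$ be B-stationary, $j$ movable and $s \in [a_j, b_j]$. The segment from $x$ to
$x + (s - x_j)e^j$ lies in $\Om$, so $(s - x_j)e^j$ is a tangent vector. By~(\ref{vi}),
$g_j(x) = 0$.
\end{proof}

\section{The escaping procedure} \label{escape}

In this section we recall the backtracking search used in a swap
\cite[Algorithm~3.1]{bm} and show that it terminates.

Fix $\alpha > 0$ and $\sigma_{\min} > 0$, and let
$\Sigma = \{\sigma_{\min}, 2\sigma_{\min}, 4\sigma_{\min}, \ldots\}$. Given an index $j$, a
point $y \in \B$ with $y_j = 0$, and $\sigma > 0$, the \emph{trial step} is
\[
t_\sigma(y) = P_j(-\partial_j f(y)/\sigma).
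\]
Thus $y + t_\sigma(y) e^j \in \B$, and $t_\sigma(y)$ is continuous in $y$. Since
$0 \in [a_j, b_j]$, the length $|t_\sigma(y)|$ is non-increasing in $\sigma$.

\bigskip
\noindent
{\bf Algorithm \ref{escape}.1 (Escaping)}
The input is an index $j$ and a point $y \in \B$ with $y_j = 0$ and $g_j(y) \neq 0$.

\noindent
{\bf Step 1.} Find the smallest $\sigma \in \Sigma$ such that
$f(y + t_\sigma(y) e^j) \leq f(y) - \alpha\, t_\sigma(y)^2$.

\noindent
{\bf Step 2.} Return $w = y + t_\sigma(y) e^j$.

\begin{lem} \label{lemesc}
Let $y \in \B$, $y_j = 0$ and $g_j(y) \neq 0$. Then, for all large $\sigma$,
\[
f(y + t_\sigma(y) e^j) < f(y) - \alpha\, t_\sigma(y)^2 < f(y).
\]
In particular, Algorithm~\ref{escape}.1 terminates.
\end{lem}

\begin{proof}
Let $c = \partial_j f(y)$. Since $P_j(-c) = g_j(y) \neq 0$, we have $c \neq 0$, and
$[a_j, b_j]$ extends from $0$ in the direction of $-c$. So, for large $\sigma$,
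$t_\sigma(y) = -c/\sigma \neq 0$ and
\[
f(y + t_\sigma(y) e^j) - f(y) + \alpha\, t_\sigma(y)^2 = -c^2/\sigma + o(1/\sigma) < 0.
\qedhere
\]
\end{proof}

\section{The solver on the faces: Algorithm MIA} \label{facemin}

In this section we recall, unchanged, what \cite{bm} requires of the bound-constrained
solver, which is called Algorithm MIA there.

One iteration of the solver on a face $F_I$ takes a point $w \in F_I$ to a point
$\hat w \in F_I$. The result may depend on an internal state of the solver, and the
conditions below are required for all admissible states and all faces. A sequence
$\{w^\ell\} \subseteq F_I$, together with results $\hat w^\ell$ of iterations started at its
terms, is an \emph{MIA sequence with replacements} if $f(w^{\ell+1}) \leq f(\hat w^\ell)$
for all $\ell$.

\begin{assump} \label{hmono}
(Descent) Each iteration satisfies $f(\hat w) \leq f(w)$.
\end{assump}

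\begin{assump} \label{hconv}
(Convergence with replacements) If an MIA sequence with replacements on $F_I$ accumulates at
$w^*$, then $g_j(w^*) = 0$ for all $j \in I$.
\end{assump}

\begin{assump} \label{hstep}
(Small steps) Along each convergent subsequence of an MIA sequence with replacements,
$\hat w^\ell - w^\ell \to 0$.
\end{assump}

\section{The Telescopic Method} \label{algo}

In this section we state the method in a form that includes Algorithm~5.1 of \cite{bm} and
its variants.

\bigskip
\noindent
{\bf Algorithm \ref{algo}.1 (Telescopic Method)}
Choose $\delta, \eta \in (0, +\infty]$ and a face index $I^0$ with $x^0 \in F_{I^0}$. For
$k = 0, 1, 2, \ldots$, perform the following steps.

\medskip
\noindent
{\bf Step 1 (Swap search).}
Start with $f^k_{best} = f(x^k)$. Go through the pairs $(i,j)$ of indices of a common block
with $i \in I^k$, $j \notin I^k$ and $|x^k_i| \leq \delta$. For each pair, let
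$y = x^k - x^k_i e^i$. If $g_j(y) \neq 0$, obtain $w$ from Algorithm~\ref{escape}.1 and
replace $f^k_{best}$ by $\min\{f^k_{best}, f(w)\}$. Skip the remaining pairs as soon as
$f^k_{best} \leq f(x^k) - \eta$.

\medskip
\noindent
{\bf Step 2 (Swap).}
Choose a face index $I^{k+1}$ and $z^k \in F_{I^{k+1}}$ with $f(z^k) \leq f^k_{best}$.

\medskip
\noindent
{\bf Step 3 (Iteration on the face).}
Let $x^{k+1}$ be the result of one iteration of Algorithm MIA on $F_{I^{k+1}}$ from $z^k$.

\begin{rem} \label{remalgo}
A block that contains a pair $(i,j)$ of Step~1 has $p_\nu < \#G_\nu$. By
Assumption~\ref{abox}, $y \in \B$; moreover, $y_j = 0$ and $w$ lies in the face with index
$(I^k \setminus \{i\}) \cup \{j\}$. Hence Step~2 can be carried out by taking the best of
$x^k$ and the points $w$, which is the choice of \cite[Algorithm~5.1]{bm}. The look-ahead
strategy of \cite[Remark~5.1]{bm} is another admissible choice. The variant with several
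solver iterations at Step~3 is included too: by Assumption~\ref{hmono}, all of them but the
last may be counted as part of Step~2.
\end{rem}

\section{Convergence} \label{conv}

In this section we prove the main theorem and then comment on its hypotheses. From now on,
$f^k_{best}$ is the value reached at the end of Step~1.

\begin{teo} \label{teoconv}
Under Assumptions~\ref{abox}--\ref{hstep}, the iterates $x^k$ of Algorithm~\ref{algo}.1 have
a limit point, and each of their limit points is stationary and B-stationary.
\end{teo}

\begin{proof}
By Steps~1 and~2 and Assumption~\ref{hmono},
\begin{equation} \label{dec}
f(x^{k+1}) \leq f(z^k) \leq f^k_{best} \leq f(x^k).
\end{equation}
So $\{x^k\}$ and $\{z^k\}$ are bounded, by Assumption~\ref{alevel}, and $\{x^k\}$ has limit
points. Let $x^*$ be any of them. Then $f(x^k)$ decreases to $f(x^*)$, and therefore
\begin{equation} \label{floor}
f^k_{best} \geq f(x^*) \mbox{ for all } k.
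\end{equation}
Take an infinite set $K$ of positive integers along which $x^k \to x^*$, $I^k$ equals a
fixed $I$, and $z^{k-1}$ converges. Then $x^* \in F_I$. By Proposition~\ref{bstat}, it is
enough to show that $g_j(x^*) = 0$ for each index $j$ that is movable at $x^*$.

\emph{Indices in $I$.}
If $k < k'$, then $f(z^{k'-1}) \leq f(x^k)$ by~(\ref{dec}). Thus $\{z^{k-1}\}_{k \in K}$,
with the results $x^k$, is an MIA sequence with replacements on $F_I$. Its limit is $x^*$ by
Assumption~\ref{hstep}, so $g_j(x^*) = 0$ for all $j \in I$ by Assumption~\ref{hconv}.

\emph{Indices outside $I$.}
Suppose that $j \in G_\nu \setminus I$ is movable and $g_j(x^*) \neq 0$. Since $x^*_j = 0$,
the point $x^*$ has fewer than $p_\nu$ non-null entries in $G_\nu$, and so $x^*_i = 0$ for
some $i \in I \cap G_\nu$. Hence the points $y^k = x^k - x^k_i e^i \in F_I$ also tend to
$x^*$ along $K$. By Lemma~\ref{lemesc}, we can fix $\sigma \in \Sigma$ such that
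\begin{equation} \label{key}
f(y + t_\sigma(y) e^j) \;<\; f(y) - \alpha\, t_\sigma(y)^2 \;<\; f(x^*)
\end{equation}
holds for $y = x^*$. By continuity, there is $k \in K$ such that~(\ref{key}) holds for
$y = y^k$ and
\[
|x^k_i| < \delta, \qquad g_j(y^k) \neq 0, \qquad f(x^k) - \eta < f(x^*).
\]
By the last inequality and~(\ref{floor}), no pair is skipped at iteration $k$. So the pair
$(i,j)$ is reached, and Algorithm~\ref{escape}.1 is applied to $j$ and $y^k$. By the first
inequality in~(\ref{key}), it stops at some $\sigma' \leq \sigma$, with a step at least as
long as $t_\sigma(y^k)$. By the second,
\[
f^k_{best} \leq f(y^k) - \alpha\, t_{\sigma'}(y^k)^2
\leq f(y^k) - \alpha\, t_\sigma(y^k)^2 < f(x^*),
\]
which contradicts~(\ref{floor}).
\end{proof}

The proof is now complete. The rest of the section shows that the estimate on which the
earlier proof rests is unavailable in our setting, and that the two hypotheses used for the
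indices in $I$ are both needed.

\begin{rem} \label{notheta}
Let $f(x) = |x_2|^{3/2} - x_1 x_2$, $\B = [0,1]^2$, $j = 2$ and $y = (c, 0)$ with
$0 < c \leq 1$. Then $g_2(y) = c$, whereas no step along $e^2$ lowers $f$ by more than
$\max_{t \geq 0} (ct - t^{3/2}) = 4c^3/27$. Thus, for this $C^1$ function, there is no
$\theta > 0$ such that Algorithm~\ref{escape}.1 always gives
$f(w) \leq f(y) - \theta g_j(y)^2$.
\end{rem}

Assumption~\ref{hconv} cannot be omitted, because the solver $\hat w = w$ satisfies
Assumptions~\ref{hmono} and~\ref{hstep} and, when there is only one face, the method then
stays at $x^0$. The case of Assumption~\ref{hstep} is less obvious.

\begin{prop} \label{sharp}
Without Assumption~\ref{hstep}, Theorem~\ref{teoconv} fails, even if $f$ is a polynomial,
$\B$ is bounded and Step~2 takes the best swap.
\end{prop}

\begin{proof}
Let $\B = [0,3]^3$, $G_1 = \{1,2\}$, $G_2 = \{3\}$, $p_1 = p_2 = 1$, and
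\[
f(x) = h(x_1 + x_2) + x_3, \qquad h(s) = (s-1)^2 (2-s).
\]
Take $\alpha = 1$, $\sigma_{\min} = 5$ and $\delta = \eta = +\infty$. Let
$\varepsilon_k = 2^{-k-1}$, let $u^k$ be $e^1$ for even $k$ and $e^2$ for odd $k$, and define
\[
x^k = (2 - \varepsilon_k) u^k + \varepsilon_k e^3, \qquad
z^k = u^{k+1} + \varepsilon_k e^3.
\]
Then $f(z^k) = \varepsilon_k < f(x^k) < 2\varepsilon_k$, so $f(x^{k+1}) < f(z^k)$. Since
$h(0) = 2$, $h'(0) = -5$ and $h(1) = 0$, the only swap at $x^k$ accepts its first trial
step, $t = 1$, and returns $z^k$. Let the solver take each $z^k$ to $x^{k+1}$, and every
other point of a face to a global minimizer of $f$ on that face. Then
Assumptions~\ref{abox}--\ref{hmono} hold and the method generates $\{x^k\}$.

To check Assumption~\ref{hconv}, consider an MIA sequence with replacements on $F_I$. If one
of its terms is not among the $z^k$, all the later terms minimize $f$ on $F_I$, and so do
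the limit points. Otherwise, its terms are points $z^k$ with strictly decreasing values
$\varepsilon_k$. It then tends to $e^1$ or $e^2$, where all the $g_j$ vanish because
$h'(1) = 0$ and $x_3$ is at its lower bound.

However, $x^{2k} \to 2e^1$, and $g_1(2e^1) = 1$ because $h'(2) = -1$. This limit point is
not stationary.
\end{proof}

\section{Conclusions} \label{concl}

We proved the convergence theorem of the Telescopic Method without measuring the decrease
produced by a swap. Three properties of the escaping procedure were enough: the trial steps
depend continuously on the point, they do not grow during the search, and the acceptance
test eventually holds strictly. As a result, the theorem is valid for continuously
differentiable objective functions. The argument is purely qualitative. For bounds on the
number of iterations or of function evaluations, which are not part of the theorem, an
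estimate such as the one in \cite[Lemma~3.1]{bm} remains the natural tool.

\end{document}
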